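# Which Stable Closed-loop Responses Can Be Freely Parametrized? From an Impossibility Theorem to Ordinal Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear Youla parametrizations describe stabilizing controllers through one arbitrary stable operator. For training, this operator is replaced by a model that is stable for every value of its parameters. We ask which sets of discrete-time operators such a model can cover, for $\ell_p$ and exponential stability without a prescribed gain. First, no model with Borel dependence on a parameter in a complete separable metric space covers all stable operators, even with infinitely many parameters. Each model stays at infinite distance from some stable ReLU recurrent network with three states (four if $p=\infty$). Second, we assign to continuous stable operators a gain with values in the countable ordinals. A set of such operators is covered by a continuous model if and only if these gains have a countable bound. Third, for $p<\infty$, one clipping layer covers all continuous finite-dimensional systems that remain stable, with bounded state, under summable state noise, provided that they are time-invariant or that their state tends to zero. Without this proviso, the impossibility returns.

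## 1. Introduction

A parametrization of stabilizing controllers removes the stability constraint from control design. For linear systems, the remaining degree of freedom is a stable transfer matrix (Youla et al., 1976). For stable nonlinear plants with finite incremental gain, it is an operator in $\mathcal L_p$, that is, a causal map of $\ell_p$ into $\ell_p$ (Desoer and Liu, 1982). Galimberti et al. (2024) derive this result from a description of all achievable closed-loop maps and implement it by Internal Model Control (IMC). When input disturbances are measured, they also parametrize the exponentially stable closed loops. Related constructions appear in Barbara et al. (2025) and in the tutorial of Furieri et al. (2026).

In computations, the stable operator is drawn from a freely parametrized family, such as Recurrent Equilibrium Networks (RENs) (Revay et al., 2024) or structured state-space models (Zakwan et al., 2026). Completeness is lost at this step. The approximation theorem for RENs concerns contracting and Lipschitz systems (Wang et al., 2023). The magnitude-and-direction policies of Furieri et al. (2025) are richer, but their completeness theorem presupposes a magnitude term ranging over all of $\mathcal L_p$.

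For this reason, Galimberti et al. (2024, Section 5.2) call for the largest possible approximations of $\mathcal L_p$, and Furieri et al. (2025) identify the lack of a universal one as a bottleneck. To our knowledge, it has not been asked whether the obstacle is intrinsic. Can the free parameter itself be freely parametrized? If it cannot, exactly which sets of stable operators can be?

### 1.1 Contributions and outline

Section 2 defines free parametrizations, allowing infinitely many parameters and discontinuous operators.

In Section 3, we prove that none of them is complete. The operators that are missed come from a single explicit one-parameter family of ReLU networks. Consequently, for any continuous stable plant, no Borel family of stabilizing controllers contains them all.

In Section 4, we introduce the ordinal gain of a continuous stable operator. We show that it determines which sets a continuous parametrization can cover, and we construct a parametrization for each countable ordinal.

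In Section 5, we take $p<\infty$ and study continuous state-space systems that tolerate summable state noise. Their ordinal gains are finite in the time-invariant case. They are below $\omega^2$ when the state tends to zero, and this bound is sharp. One recursive layer covers both classes, whereas no parametrization covers all noise-tolerant systems.

Proofs are deferred to the appendices.

### 1.2 Notation

We write $\mathbf x=(x_0,x_1,\dots)$ for a sequence of vectors and $x_{t:s}=(x_s,\dots,x_t)$. The latter is empty, with norm zero, if $t<s$. The norm $|\cdot|$ is Euclidean, $[a]_+=\max(a,0)$, and $\operatorname{sat}(a)=[a]_+-[a-1]_+$.

**Signals.** The symbol $\mathbb S$ denotes either $\ell_p$, with $1\le p\le\infty$, or the space $\ell_{\exp}$ of exponentially decaying sequences. In the two cases we set, respectively,

$$N_t(\mathbf x)=\|x_{t:0}\|_p,\qquad N_t(\mathbf x)=\inf\{k>0:\ |x_s|\le ke^{-s/k}\text{ for all }s\le t\}.$$

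Each $N_t$ is a continuous function of $x_{t:0}$, and $N_t\le N_{t+1}$. With $N=\sup_tN_t$, one has $\mathbb S=\{N<\infty\}$. For integers $E\ge1$, the ball $B_E=\{N\le E\}$ is compact for pointwise convergence.

**Operators.** A causal operator has the form $(\mathbf{Qw})_t=Q_t(w_{t:0})$. It is *continuous* if every $Q_t$ is continuous. It is *stable*, written $\mathbf Q\in\mathcal L$, if it maps $\mathbb S$ into $\mathbb S$. These are the classes $\mathcal L_p$ and $\mathcal L_{\exp}$ of Galimberti et al. (2024).

A *Polish space* is a separable, completely metrizable space. An example is the space $\mathcal C$ of all continuous causal operators, with locally uniform convergence of each $Q_t$.

**Trees.** A *tree* is a nonempty set of finite sequences of nonnegative integers, called nodes, that is closed under taking prefixes. It is *well-founded* if it has no infinite branch. In that case, the formula

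$$\rho(\sigma)=\sup\{\rho(\sigma')+1:\ \sigma'\text{ is a child of }\sigma\text{ in the tree}\}$$

assigns a countable ordinal, the *rank*, to every node. The rank of the tree is $\rho(\emptyset)$. The first infinite ordinal is $\omega$.

Trees form a Polish space under pointwise convergence of their indicator functions. A subset of a Polish space is *analytic* if it is the image of a Borel subset of a Polish space under a Borel map. Analytic sets are closed under countable unions and Borel preimages. We rely on one classical result.

**Boundedness theorem** (Kechris, 1995, Section 31.A). *The ranks of the trees in an analytic set of well-founded trees are bounded by a countable ordinal. In particular, the set of all well-founded trees is not analytic.*

## 2. Closed-loop maps and free parametrizations

Consider a strictly causal plant $\mathbf G$ and a causal controller $\mathbf K$ in the loop

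$$\mathbf y=\mathbf{Gu}+\mathbf v,\qquad \mathbf u=\mathbf u^{\rm o}+\mathbf d,\qquad \mathbf u^{\rm o}=\mathbf{Ky}.$$

The controller is *stabilizing* if $(\mathbf v;\mathbf d)\mapsto(\mathbf y;\mathbf u)$ is stable. The IMC controller with parameter $\mathbf Q$ is

$$\mathbf w=\mathbf y-\mathbf{Gu}^{\rm o},\qquad \mathbf u^{\rm o}=\mathbf{Qw}.\tag{1}$$

If $\mathbf d=\mathbf 0$, then $\mathbf w=\mathbf v$, so $\mathbf Q$ is the closed-loop response $\mathbf v\mapsto\mathbf u$. When $\mathbb S=\ell_p$ and $\mathbf G$ is stable with finite incremental gain, the stabilizing controllers are exactly those given by (1) with $\mathbf Q\in\mathcal L$ (Desoer and Liu, 1982; Galimberti et al., 2024, Section 3.1).

**Definition 1 (Free parametrization).** A *free parametrization* is a family $(\mathbf A_\theta)_{\theta\in\Theta}$ of stable operators, indexed by a Polish space, such that $(\theta,w_{t:0})\mapsto(\mathbf A_\theta\mathbf w)_t$ is Borel for every $t$. It is *continuous* if these maps are continuous. It *covers* a set of operators if each of them equals some $\mathbf A_\theta$.

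The parameter may include arbitrary continuous functions. Countable unions of free parametrizations are again free parametrizations, so networks of all widths and depths can be treated at once. Borel constraints on $\theta$, such as matrix inequalities, are also allowed: it suffices to put $\mathbf A_\theta=\mathbf 0$ where they fail.

## 3. Incompleteness of every free parametrization

For $c\in[0,1]$, let $\mathbf P_c:\mathbf w\mapsto\mathbf u$ be the time-invariant ReLU network

$$\begin{aligned}
a_t&=\operatorname{sat}(5c_t-1)+\operatorname{sat}(5c_t-3),\\
c_{t+1}&=5c_t-2a_t,\\
x_{t+1}&=\operatorname{sat}(x_t+[w_t]_+),\\
z_{t+1}&=\operatorname{sat}(2z_t-a_t)+[x_t+a_t-2]_+,\\
u_t&=\big[a_t-1-|2z_t-1|\big]_+,
\end{aligned}\tag{2}$$

with $(c_0,x_0,z_0)=(c,0,0)$. Its state remains in $[0,1]^3$. When $\mathbb S=\ell_\infty$, we add a fourth state and take the running sum of $u_t$ as the output. For vector signals, only the first input and output coordinates are used.

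Let $W$ be the countable set of finitely supported rational inputs with $|w_t|\le2^{2-t}$ for all $t$.

**Theorem 1.** *Let $\mathbb S$ be $\ell_p$, with $1\le p\le\infty$, or $\ell_{\exp}$.*

1. *The set $\{c\in[0,1]:\mathbf P_c\in\mathcal L\}$ is not analytic, and hence not Borel.*
2. *For every free parametrization $(\mathbf A_\theta)$, there is $c$ such that $\mathbf P_c\mathbf w\in\mathbb S$ for every input sequence $\mathbf w$, and*

$$\sup_{\mathbf w\in W}N(\mathbf A_\theta\mathbf w-\mathbf P_c\mathbf w)=\infty\qquad\text{for all }\theta\in\Theta.\tag{3}$$

**Corollary 1.** *Let $\mathbf G$ be continuous, strictly causal and stable. Let $(\mathbf K_\theta)$ be stabilizing controllers, indexed by a Polish space and jointly Borel in $\theta$ and the measurements. They may also use past values of $\mathbf d$. Then some controller (1) with $\mathbf Q=\mathbf P_c$ is stabilizing, and its response $\mathbf v\mapsto\mathbf u$ for $\mathbf d=\mathbf 0$ is at infinite distance, in the sense of (3), from that of every $\mathbf K_\theta$.*

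Appendix A contains both proofs. We point out three consequences.

First, the obstacle is not a shortage of parameters. The whole space $\mathcal C$ is an admissible parameter set, while (2) has a single parameter.

Second, the obstacle already occurs within the REN model class. Add a constant state to carry the biases, and replace $c_t$ by $c_t-c$. Then (2) becomes an acyclic REN with twelve ReLU neurons, a fixed initial state, and weights that are affine in $c$. The stable weights of RENs of this size therefore form a non-analytic set. No Borel extension of the weight maps of Revay et al. (2024) can have that set as its image.

Third, stability of (2) has no exact certificate drawn from a Polish space and checked by a Borel condition, because the certified values of $c$ would form an analytic set. This applies to continuous storage functions with continuous supply rates.

**Remark 1 (Relation with undecidability results).** Asymptotic stability is undecidable for saturated linear systems and for ReLU feedback loops (Blondel et al., 2001; Korda, 2021). Those results concern countably many rational instances. Since any countable set of stable Borel operators can be covered, they do not restrict parametrizations. Our proof stores a symbol sequence in one real number, as in Siegelmann and Sontag (1994). It places the nodes of a tree on a line by the classical Kleene–Brouwer ordering (Kechris, 1995).

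## 4. Characterization through ordinal gains

### 4.1 Ordinal gain of an operator

A stable operator may be unbounded on a ball, in which case its usual gain carries no information. We refine the gain by recording when the size of the output reaches successive integers.

**Definition 2 (Ordinal gain).** For $\mathbf Q\in\mathcal C$, let $T_E(\mathbf Q)$ be the tree of finite sequences $\tau_1\le\dots\le\tau_n$ for which some $\mathbf w\in B_E$, called a *witness*, satisfies

$$N_{\tau_j}(\mathbf{Qw})\ge j,\qquad j=1,\dots,n.$$

If this tree is well-founded, its rank $\gamma_{\mathbf Q}(E)$ is the *ordinal gain* of $\mathbf Q$ at level $E$.

**Proposition 1.** *Let $\mathbf Q\in\mathcal C$ and $\bar\gamma(E)=\sup_{\mathbf w\in B_E}N(\mathbf{Qw})$.*

1. *$\mathbf Q$ is stable if and only if $T_E(\mathbf Q)$ is well-founded for every $E$.*
2. *For stable $\mathbf Q$, the ordinal $\gamma_{\mathbf Q}(E)$ is finite if and only if $\bar\gamma(E)<\infty$. In that case, $\bar\gamma(E)-1\le\gamma_{\mathbf Q}(E)\le\bar\gamma(E)$.*
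3. *Let $\mathbb S=\ell_p$, let $\mathbf Q$ be stable, and let $\mathbf G$ have incremental gain $L$. The map $\boldsymbol\Psi:(\mathbf v;\mathbf d)\mapsto\mathbf u^{\rm o}$ produced by (1) satisfies*

$$\gamma_{\mathbf Q}(E)\le\gamma_{\boldsymbol\Psi}(E)\le\gamma_{\mathbf Q}(\lceil1+L\rceil E).$$

Appendix B gives the proof. By point 3, the closed loop inherits ordinal bounds from the Youla parameter, without any measurement of $\mathbf d$.

**Example 1 (Dead zone with growing slope).** Let $p<\infty$ and $u_t=t\,[|w_t|-1]_+$. This operator is stable, because $\ell_p$ inputs tend to zero. We claim that $\gamma_{\mathbf Q}(E)\ge\omega\cdot J$ for every integer $J\le(E/2)^p$.

Suppose that a node has a witness with $k<J$ nonzero entries, all equal to 2. Add one more such entry at a late time $t$. The node can then be prolonged by any prescribed number of copies of $t$, provided that $t$ is large enough. Downward induction from $k=J$ shows that its rank is at least $\omega\cdot(J-k)$. The root corresponds to $k=0$.

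### 4.2 A parametrization for each countable ordinal

Fix a countably infinite ordinal $\alpha$, and list the ordinals below it, without repetition, as $\beta_0,\beta_1,\dots$. Define

$$D_n=\{a\in\mathbb R^n:\ \text{there are indices }i_j\le a_j\text{ with }\beta_{i_1}>\dots>\beta_{i_n}\}.$$

This set is nonempty. It is also closed, being a locally finite union of closed orthants.

The parameters are an arbitrary, possibly unstable, operator $\mathbf F\in\mathcal C$ and an arbitrary real sequence $\mathbf h$. The operator $\mathbf A^\alpha_{(\mathbf F,\mathbf h)}$ is given by

$$\begin{aligned}
u_t&=[1-te_t]_+\,F_t(w_{t:0}),\\
e_t&=\max\Big[\min\Big\{E-N_t(\mathbf w),\ \min_{j\le n}\big(N_{\tau_j}(\mathbf{Fw})-j\big),\ \operatorname{dist}\big((h_{E+\tau_j})_{j\le n},D_n\big)\Big\}\Big]_+ .
\end{aligned}\tag{4}$$

The maximum runs over the integers $1\le E,n\le t+1$ and $0\le\tau_1\le\dots\le\tau_n\le t$.

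In words, each unit of output is paid for by a step down in the ordinals, and $\mathbf h$ specifies how many ordinals are available at each time. The output is switched off once a payment fails.

**Theorem 2.** *Let $\mathbb S$ be $\ell_p$, with $1\le p\le\infty$, or $\ell_{\exp}$. Every $\mathbf A^\alpha$ is a continuous free parametrization. For a set $\mathcal Q$ of continuous stable operators, the following are equivalent.*

1. *$\mathcal Q$ is covered by a free parametrization whose members are continuous operators.*
2. *There is a countable ordinal $\alpha$ such that $\gamma_{\mathbf Q}(E)<\alpha$ for all $\mathbf Q\in\mathcal Q$ and all $E$.*
3. *$\mathcal Q$ is covered by some $\mathbf A^\alpha$.*

*Any countably infinite $\alpha$ that satisfies point 2 can be used in point 3.*

The proof is in Appendix C.

Thus every continuous stable operator belongs to some $\mathbf A^\alpha$, and every continuous free parametrization is contained in one of them. Together with Theorem 1, this determines how many free parametrizations are needed to cover all continuous stable operators. The number is exactly $\aleph_1$, the first uncountable cardinal. It also follows that the stable networks (2) have arbitrarily large countable ordinal gains.

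**Remark 2 (Relation with other uses of ordinals).** Ordinal ranks are a standard tool for program termination (Apt and Plotkin, 1986; Harel, 1986). The closest analogue is due to Majumdar and Sathiyanarayana (2024). They show that transfinite ranks are needed to prove that an expected running time is finite under every scheduler. Tree ranks were also used to exclude universal objects in Banach space theory (Bourgain, 1980). We borrow this general method. The contributions here are the ordinal gain, the unconstrained family (4), and the resulting equivalence.

## 5. Parametrization of noise-tolerant state-space systems

The family (4) is not intended for numerical use. We now give conditions under which low ordinals and a simpler construction suffice. Throughout this section, $\mathbb S=\ell_p$ with $1\le p<\infty$.

### 5.1 A recursive clipping layer

Let $\operatorname{clip}(a,\varrho)$ be the projection of $a$ onto the ball of radius $\varrho$ centered at zero. For arbitrary $\mathbf F\in\mathcal C$, $\kappa\in C(\mathbb R)$ and $\lambda\in\mathbb R$, set

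$$\begin{aligned}
\delta_t&=\sum_{s=0}^t\operatorname{sat}\big(\lambda\|w_{t:s}\|_p-1\big),\\
u_t&=\operatorname{clip}\Big(F_t(w_{t:0}),\ \big[\kappa(\|w_{t:0}\|_p+\delta_t)-\|u_{t-1:0}\|_p^p\big]_+^{1/p}\Big).
\end{aligned}\tag{5}$$

Limiting an output by an energy budget is an established idea, used for instance in time-domain passivity control (Hannaford and Ryu, 2002). In (5), the budget also depends on $\delta_t$, which measures how late a significant amount of input energy has arrived. In an implementation, $\mathbf F$ and $\kappa$ can be unconstrained neural networks.

**Proposition 2.** *The layer (5) is a continuous free parametrization. Its members with $\lambda=0$ are exactly the continuous stable operators whose ordinal gains are all finite.*

Appendix D contains the proof. In particular, (5) covers every continuous stable operator with finite incremental gain. For $\lambda=0$, it adds only two scalar states to $\mathbf F$.

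### 5.2 Completeness under state noise

Consider a system

$$\xi_{t+1}=f_t(\xi_t,w_t)+\eta_t,\qquad u_t=g_t(\xi_t,w_t),\tag{6}$$

with continuous $f_t,g_t$ and a fixed initial state $\xi_0\in\mathbb R^n$. Let $\mathbf Q$ be the map $\mathbf w\mapsto\mathbf u$ for $\boldsymbol\eta=\mathbf 0$.

**Definition 3 (Noise tolerance).** System (6) is *noise-tolerant* if $\mathbf u\in\ell_p$ and $\boldsymbol\xi$ is bounded whenever $\mathbf w\in\ell_p$ and $\boldsymbol\eta\in\ell_1$. It is *strongly noise-tolerant* if, in addition, $\xi_t\to0$ for all such signals.

The definition concerns individual trajectories and assumes no uniform bound.

**Theorem 3.** *Let $1\le p<\infty$.*

1. *If (6) is time-invariant and noise-tolerant, then $\gamma_{\mathbf Q}(E)$ is finite for every $E$, and (5) covers $\mathbf Q$ with $\lambda=0$.*
2. *If (6) is strongly noise-tolerant, then $\gamma_{\mathbf Q}(E)<\omega^2$ for every $E$, and (5) covers $\mathbf Q$. No smaller ordinal bounds the gains of this class.*
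3. *No free parametrization covers the operators of all time-varying noise-tolerant systems, even for $n=2$.*

The proof is in Appendix E, and Table 1 summarizes the results.

To see the meaning for control design, take a stable state-space plant with finite incremental gain. Every choice of parameters in (5) yields a stabilizing controller (1). Conversely, the Youla parameter of a state-space controller is realized by the closed loop itself. Hence (1) and (5) reproduce every controller whose loop $\mathbf v\mapsto\mathbf u$, with the joint state of plant and controller, satisfies point 1 or point 2.

| Continuous stable state-space systems | Ordinal gains | Covered by one parametrization |
|---|---|---|
| Time-invariant, noise-tolerant | Finite | Yes, by (5) with $\lambda=0$ |
| Time-varying, strongly noise-tolerant | Below $\omega^2$ (sharp) | Yes, by (5) |
| Time-varying, noise-tolerant | No countable bound | No |
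| Time-invariant, bounded state, no noise requirement | No countable bound | No |

*Table 1. The four classes, for $1\le p<\infty$.*

**Remark 3 (Relation with uniformity results).** Passing from properties of individual trajectories to uniform estimates is a familiar theme in input-to-state stability (Sontag and Wang, 1996). Our concatenation arguments are of the classical gliding-hump type. Wang et al. (2011) relate $\mathcal L_p$ stability without finite gain to attractivity. Point 1 instead yields a nonlinear gain bound, and it assumes neither an equilibrium nor detectability.

## 6. Conclusions

A Youla parameter that ranges over all stable operators cannot be replaced by any free parametrization without losing some of them. Among continuous operators, the loss is governed exactly by the ordinal gain. For the two classes of noise-tolerant systems in Theorem 3, a single clipping layer avoids it.

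These results have limits. The impossibility concerns infinite horizons. On a fixed finite horizon, (5) reproduces every continuous causal operator, so finite-horizon costs are unaffected. The covering statements use arbitrary continuous $\mathbf F$ and $\kappa$, and we give no approximation rates for finite networks. The layer (5) does not guarantee an incremental gain. Finally, Theorem 2 does not characterize the sets that can be covered when discontinuous members are allowed.

## Appendix A. Proof of Theorem 1 and Corollary 1

We first isolate an argument that is used again in Appendix E.

**Proposition 3.** *Assign to every tree $T$ a causal operator $\mathbf P^T$ such that $T\mapsto(\mathbf P^T\mathbf w)_t$ is Borel for all $\mathbf w$ and $t$. Suppose that, whenever $T$ has an infinite branch, some rational input with $|w_t|\le2^{2-t}$ gives $\mathbf P^T\mathbf w\notin\mathbb S$. Then, for every free parametrization, there is a well-founded $T$ such that (3) holds with $\mathbf P^T$ in place of $\mathbf P_c$.*

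*Proof.* Since $W$ is countable, the set of pairs $(T,\theta)$ for which

$$M:=\sup_{\mathbf w\in W}\sup_tN_t(\mathbf A_\theta\mathbf w-\mathbf P^T\mathbf w)<\infty$$

is Borel. Its projection $\mathcal T$ on the first coordinate is analytic.

Suppose that, for such a pair, $T$ has an infinite branch, and let $\mathbf w\in\mathbb S$ be the input from the hypothesis. Its truncations belong to $W$. Causality then gives $N(\mathbf A_\theta\mathbf w-\mathbf P^T\mathbf w)\le M$. Since $\mathbf A_\theta\mathbf w\in\mathbb S$ and $\mathbb S$ is a vector space, we obtain $\mathbf P^T\mathbf w\in\mathbb S$, a contradiction.

Thus $\mathcal T$ contains only well-founded trees. By the boundedness theorem, it omits one of them. ∎

We prove Theorem 1 in four steps.

*(1) Encoding a tree.* Enumerate all finite sequences of nonnegative integers as $\sigma_1=\emptyset,\sigma_2,\dots$, so that the parent of $\sigma_k$ has an index $\pi(k)<k$. For a binary word $b$ of length $n$, let $I(b)$ be the open interval $(0.b,\ 0.b+2^{-n})$.

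Let $q_1$ be the empty word. For $k\ge2$, let

$$q_k=q_{\pi(k)}\,1\,0\cdots0\,1,$$

with $2^k-2^{\pi(k)}-2\ge0$ zeros. Then $q_k$ has length $2^k-2$, and two properties hold.

- (a) The interval $I(q_k)$ lies in the right half of $I(q_{\pi(k)})$.
- (b) If $k<k'$ and $\pi(k)=\pi(k')$, then $I(q_{k'})$ lies entirely to the left of $I(q_k)$.

Given $T$, define words of length $2^k-1$ by $b_k=q_k0$ if $\sigma_k\in T$, and $b_k=0\cdots01$ otherwise. Form the symbol sequence

$$(\bar a_0,\bar a_1,\dots)=0\,0\,2\,b_1\,2\,b_2\,2\,b_3\cdots,$$

in which the symbol 2 occurs at the times $2^k$, $k\ge1$. Put $c(T)=\sum_{t\ge0}2\bar a_t5^{-t-1}$. The map $T\mapsto c(T)$ is continuous.

*(2) Behavior of the network.* For $c=c(T)$, induction gives $c_t=\sum_{i\ge0}2\bar a_{t+i}5^{-i-1}$ and $a_t=\bar a_t$, because $5c_t\in[2\bar a_t,2\bar a_t+1]$. There are two cases.

- If $a_t=2$, then $z_{t+1}=x_t$ and $u_t=1-|2z_t-1|$.
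- If $a_t\in\{0,1\}$, then $z_{t+1}=\operatorname{sat}(2z_t-a_t)$ and $u_t=0$.

For $a\in\{0,1\}$, one has $\operatorname{sat}(2\operatorname{sat}(s)-a)=\operatorname{sat}(2s-a)$. Therefore

$$z_{2^{k+1}}=\operatorname{sat}\big(2^{2^k-1}(x_{2^k}-0.b_k)\big).$$

It follows that $u_{2^{k+1}}\ne0$ exactly when $x_{2^k}\in I(b_k)$, in which case we say that $k$ *fires*. The output equals 1 if $x_{2^k}$ is the midpoint of $I(b_k)$. At all other times the output vanishes. Note also that $x_t$ is nondecreasing.

*(3) Well-founded trees give finitely supported outputs.* Suppose that infinitely many indices fire for some input. The intervals $I(b_k)$ with $\sigma_k\notin T$ are disjoint and move to the left as $k$ grows, so at most one of these indices fires.

Call $j$ *rich* if $\sigma_j$ is a prefix of infinitely many $\sigma_k\in T$ for which $k$ fires. The root is rich. Let $j$ be rich. Each corresponding $\sigma_k\ne\sigma_j$ extends a child $\sigma_{i(k)}$ of $\sigma_j$, and (a) gives $x_{2^k}\in I(q_{i(k)})$. By (b) and the monotonicity of $x_t$, the index $i(k)$ is nonincreasing in $k$, and hence eventually constant.

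Every rich node thus has a rich child. Rich nodes belong to $T$, so $T$ has an infinite branch.

*(4) An infinite branch gives instability.* Let $1=k_1<k_2<\cdots$ index a branch of $T$, and let $\mu_k$ be the midpoint of $I(q_k0)$. Choose

$$w_0=\mu_1=\tfrac14,\qquad w_{2^{k_i}}=\mu_{k_{i+1}}-\mu_{k_i}\quad(i\ge1),$$

and $w_t=0$ elsewhere. These entries are rational. By (a) and the length of $q_{k_i}$, they satisfy $0\le w_t\le2^{2-t}$. Moreover $x_{2^{k_i}}=\mu_{k_i}$, so $u_t=1$ infinitely often. Hence $\mathbf u$ lies neither in $\ell_{\exp}$ nor in any $\ell_p$ with $p<\infty$, and its running sum is unbounded.

By steps 3 and 4, $\mathbf P_{c(T)}$ is stable exactly when $T$ is well-founded. In that case, its output lies in $\mathbb S$ for every input. If the stable values of $c$ formed an analytic set, so would the well-founded trees. This proves point 1, and Proposition 3 gives point 2. ∎

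For Corollary 1, the responses $\mathbf v\mapsto\mathbf u$ of the controllers $\mathbf K_\theta$ at $\mathbf d=\mathbf 0$ are stable. Each of their time components is a finite composition of Borel maps, so they form a free parametrization. Take $c$ from point 2 of Theorem 1. With $\mathbf Q=\mathbf P_c$ in (1), the signal $\mathbf u^{\rm o}$ always lies in $\mathbb S$. Hence $\mathbf u$ and $\mathbf y$ lie in $\mathbb S$ whenever $\mathbf v$ and $\mathbf d$ do. The response at $\mathbf d=\mathbf 0$ is $\mathbf P_c$, so (3) applies. ∎

## Appendix B. Proof of Proposition 1

*Point 1.* If $\mathbf w\in B_E$ and $N(\mathbf{Qw})=\infty$, the first times at which $N_t(\mathbf{Qw})$ reaches $1,2,\dots$ form an infinite branch. Conversely, along an infinite branch, the sets of witnesses are nonempty, compact and nested. A point of their intersection satisfies $N(\mathbf{Qw})=\infty$.

*Point 2.* No node has length greater than $\bar\gamma(E)$, and every nonnegative integer below $\bar\gamma(E)$ is the length of a node. A well-founded tree has finite rank exactly when the lengths of its nodes are bounded. Its rank is then the maximal length.

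*Point 3.* In the loop, $\mathbf w=\mathbf v+\mathbf G(\mathbf u^{\rm o}+\mathbf d)-\mathbf G\mathbf u^{\rm o}$. Applying the incremental bound to truncations gives $\|\mathbf w\|_p\le\|\mathbf v\|_p+L\|\mathbf d\|_p$. Moreover, $\mathbf w=\mathbf v$ when $\mathbf d=\mathbf 0$. The map $\boldsymbol\Psi$ is continuous, and therefore

$$T_E(\mathbf Q)\subseteq T_E(\boldsymbol\Psi)\subseteq T_{\lceil1+L\rceil E}(\mathbf Q).$$

Rank is monotone under inclusion. ∎

## Appendix C. Proof of Theorem 2

*(1) The family (4) is a continuous free parametrization.* The space $\mathcal C\times\mathbb R^{\mathbb N}$ is Polish. Continuity holds because $e_t$ is a finite maximum of jointly continuous functions.

Let $\mathbf w\in\mathbb S$. If $\mathbf{Fw}\in\mathbb S$, then $\mathbf u\in\mathbb S$, since $|u_t|\le|F_t(w_{t:0})|$. Otherwise, fix $E\ge N(\mathbf w)+1$, and let $\tau_j$ be the first time at which $N_t(\mathbf{Fw})>j$.

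Consider the sequences $(i_1,\dots,i_n)$ with $i_j\le h_{E+\tau_j}$ and $\beta_{i_1}>\dots>\beta_{i_n}$. They form a finitely branching tree. It has no infinite branch, because ordinals cannot decrease forever, so it is finite by König's lemma. Hence $(h_{E+\tau_j})_{j\le n}\notin D_n$ for some $n$.

For this choice of $E,n,\tau_1,\dots,\tau_n$, the three terms in (4) have a positive lower bound independent of $t$. Thus $te_t\ge1$ for all large $t$, and $\mathbf u$ is finitely supported. This proves stability. It also shows that point 3 implies point 1.

*(2) Necessity of the ordinal bound.* Let $(\mathbf A_\theta)$ be as in point 1, and let $Z$ be a countable dense subset of $B_E$. By compactness and the continuity of each $\mathbf A_\theta$, a nonempty sequence $\tau_1\le\dots\le\tau_n$ belongs to $T_E(\mathbf A_\theta)$ exactly when

$$\sup_{\mathbf w\in Z}\min_{j\le n}\big(N_{\tau_j}(\mathbf A_\theta\mathbf w)-j\big)\ge0.$$

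This is a Borel condition on $\theta$, so $\theta\mapsto T_E(\mathbf A_\theta)$ is a Borel map. The union of the images over $E$ is analytic. By Proposition 1, it consists of well-founded trees. The boundedness theorem gives point 2.

*(3) Sufficiency of the ordinal bound.* Assume point 2, with $\alpha$ infinite. Let $\mathbf Q\in\mathcal Q$ and take $\mathbf F=\mathbf Q$.

For given $E$ and $\tau$, only finitely many nodes of $T_E(\mathbf Q)$ end with $\tau$. Indeed, their entries are at most $\tau$, and their lengths are at most $\max_{\mathbf w\in B_E}N_\tau(\mathbf{Qw})$. The rank of each of them is some $\beta_i$. Choose $h_k$ at least as large as all the indices $i$ arising in this way from the finitely many pairs with $E+\tau=k$.

Now take any input, and suppose that the first two terms of a minimum in (4) are positive. The truncation of $\mathbf w$ at time $t$ then lies in $B_E$ and is a witness for $(\tau_1,\dots,\tau_n)$. The ranks of the prefixes $(\tau_1,\dots,\tau_j)$ decrease strictly with $j$, and their indices are at most $h_{E+\tau_j}$. The third term is therefore zero.

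Hence $e_t=0$ for every input and every $t$, which gives $\mathbf A^\alpha_{(\mathbf Q,\mathbf h)}=\mathbf Q$. ∎

## Appendix D. Proof of Proposition 2

Joint continuity follows by induction on $t$. For $\mathbf w\in\ell_p$, the tails of $\mathbf w$ tend to zero in norm. The number of nonzero terms in $\delta_t$ is therefore bounded independently of $t$. The argument of $\kappa$ thus stays in some interval $[0,R]$, and induction gives

$$\|u_{t:0}\|_p^p\le\max_{0\le r\le R}[\kappa(r)]_+\qquad\text{for all }t.$$

This proves stability. If $\lambda=0$, one can take $R=E$ throughout $B_E$, so the ordinal gains are finite by Proposition 1.

Conversely, suppose that $\mathbf Q\in\mathcal C$ satisfies

$$\|(\mathbf{Qw})_{t:0}\|_p^p\le\kappa(\|w_{t:0}\|_p+\delta_t)\qquad\text{for all }\mathbf w\text{ and }t.\tag{7}$$

With $\mathbf F=\mathbf Q$, induction shows that clipping never changes the output, so (5) equals $\mathbf Q$. If all ordinal gains of $\mathbf Q$ are finite, causality gives (7) for $\lambda=0$ and any continuous $\kappa$ with $\kappa(r)\ge\bar\gamma(\lfloor r\rfloor+1)^p$ for $r\ge0$. ∎

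## Appendix E. Proof of Theorem 3

### E.1 Time-invariant systems

By Propositions 1 and 2, it suffices to show that $\mathbf Q$ is bounded on each $B_E$. Suppose instead that noise-free trajectories $(\mathbf w^i,\boldsymbol\xi^i,\mathbf u^i)$ satisfy $\mathbf w^i\in B_E$ and $\|\mathbf u^i\|_p\to\infty$. Define

$$M^i_t=|\xi^i_t|+\sum_{s<t}|u^i_s|^p,\qquad \phi(L)=L+\max_{|\xi|\le L,\ |w|\le E}\big(|f(\xi,w)|+|g(\xi,w)|^p\big).$$

Choose $L_1>|\xi_0|$ and $L_{k+1}=\phi(L_k)+k+1$. Let $t^i_k$ be the first time at which $M^i_t\ge L_k$. For each $k$, this time exists for all large $i$.

One step earlier, $M^i_t$ is below $L_k$, so $M^i_{t^i_k}\le\phi(L_k)$. Consequently $t^i_k<t^i_{k+1}$, and

$$|\xi^i_{t^i_{k+1}}|+\sum_{t^i_k\le s<t^i_{k+1}}|u^i_s|^p\ge k+1.\tag{8}$$

For each $k$, the pairs $\big(\xi^i_{t^i_k},\ \sum_{s<t^i_k}|w^i_s|^p\big)$ are bounded in $i$. Along a diagonal subsequence, they converge for every $k$ to limits $(\zeta_k,r_k)$, with $0\le r_k\le E^p$. Pick $i_k$ so that the pairs for $k$ and $k+1$ are both within $2^{-k}$ of their limits.

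Follow trajectory $i_1$ on $[0,t^{i_1}_2)$. Then, for $k=2,3,\dots$, append trajectory $i_k$ on $[t^{i_k}_k,t^{i_k}_{k+1})$. By time invariance, the result is a trajectory of (6) in which noise acts only at the junctions.

The jump before segment $k$ is at most $3\cdot2^{-k}$, so $\boldsymbol\eta\in\ell_1$. The input energy of segment $k\ge2$ is at most $r_{k+1}-r_k+2^{1-k}$, so $\mathbf w\in\ell_p$. However, (8) implies $\sup_t|\xi_t|+\|\mathbf u\|_p^p\ge k$ for every $k$. This contradicts noise tolerance.

### E.2 Strongly noise-tolerant systems

*(1) A small-signal estimate.* We claim that there are $\varepsilon>0$ and $t_0$ such that every noise-free trajectory segment on $[s,t]$, with $s\ge t_0$ and from any initial state, satisfies

$$|\xi_s|\le\varepsilon,\quad\|w_{t:s}\|_p\le\varepsilon\quad\Longrightarrow\quad\|u_{t:s}\|_p\le1.\tag{9}$$

Suppose not, and build a trajectory in stages. At stage $k$, continue the finite part already built with zero input and zero noise. The state tends to zero, so its norm is eventually at most $2^{-k}$. Select a segment that starts after this time and violates (9) for $\varepsilon=2^{-k}$. Jump to its initial state with a noise of size at most $2^{1-k}$, and apply its input.

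The resulting signals satisfy $\mathbf w\in\ell_p$, $\boldsymbol\eta\in\ell_1$ and $\mathbf u\notin\ell_p$, a contradiction.

*(2) A global estimate.* Set $\boldsymbol\eta=\mathbf 0$, and fix $E$ and $s$. Every $\mathbf w\in B_E$ has a time $q\ge\max(s,t_0)$ at which $|\xi_q|<\varepsilon$. For each $q$, this condition is open in $\mathbf w$. By compactness, there is $\bar q$ such that $q\le\bar q$ can always be chosen.

Put $\Lambda(E,s)=1+\max_{\mathbf w\in B_E}\|u_{\bar q:0}\|_p$. Then, for every input and every $t$,

$$\|w_{t:0}\|_p\le E,\quad\|w_{t:s}\|_p\le\varepsilon\quad\Longrightarrow\quad\|u_{t:0}\|_p\le\Lambda(E,s).\tag{10}$$

To see this, truncate the input at $t$ and take the corresponding $q$. If $t<q$, the bound is immediate. Otherwise, apply (9) on $[q,t]$.

*(3) Covering by (5).* Take $\lambda=2/\varepsilon$. Let $s\le t+1$ be the least index with $\|w_{t:s}\|_p\le\varepsilon$. The first $s$ terms of $\delta_t$ equal 1, so $s\le\delta_t$. By (10), inequality (7) holds for any continuous $\kappa$ with

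$$\kappa(r)\ge\max\{\Lambda(E,s)^p:\ E\le r+1,\ s\le r\},\qquad r\ge0.$$

*(4) The ordinal bound.* Fix $E$, and let $J=\lfloor(E/\varepsilon)^p\rfloor$. For a node $(\tau_1,\dots,\tau_n)$ of $T_E(\mathbf Q)$, start from $j_0=s_0=0$. Let $j_{i+1}$ be the least integer exceeding both $j_i$ and $\Lambda(E,s_i)$. If $j_{i+1}\le n$, put $s_{i+1}=\tau_{j_{i+1}}+1$ and continue. The construction stops at some $k$ with $j_k\le n<j_{k+1}$.

By (10), any witness has norm greater than $\varepsilon$ on each interval $[s_i,s_{i+1})$ with $i<k$. These intervals are therefore nonempty and disjoint, and $k\le J$. Label the node by the ordinal

$$\omega\cdot(J-k)+(j_{k+1}-n).$$

Passing to a child either increases $k$, or keeps $k$ and lowers the finite term. The labels thus decrease strictly, so they bound the ranks. Hence $\gamma_{\mathbf Q}(E)\le\omega\cdot J+j_1<\omega^2$.

Example 1, realized with $f_t=0$, is strongly noise-tolerant. It shows that $\omega^2$ cannot be lowered.

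### E.3 Time-varying noise-tolerant systems

Use the enumeration $\sigma_k$ and the parent map $\pi$ of Appendix A. Put $o_k=(k,0)\in\mathbb R^2$ and $\xi_0=o_1$. For $t\ge2$, let $\Gamma_t:[0,1]\to\mathbb R^2$ trace, at constant speed, the upper semicircle from $o_{\pi(t)}$ to $o_t$. This arc is at distance at least 1 from every other $o_k$.

Given a tree $T$, define, for $t\ge2$ with $\sigma_t\in T$,

$$\begin{aligned}
\nu_t&=\operatorname{sat}(2^tw_t)\,\big[1-8|\xi_t-o_{\pi(t)}|\big]_+,\\
f_t(\xi_t,w_t)&=\xi_t+\Gamma_t(\nu_t)-o_{\pi(t)},\qquad g_t(\xi_t,w_t)=[2\nu_t-1]_+.
\end{aligned}$$

At all other times, put $\nu_t=0$, $f_t=\xi_t$ and $g_t=0$. Call $t$ *active* if $\nu_t>0$.

*(1) Well-founded trees give noise tolerance.* Let $T$ be well-founded and $\boldsymbol\eta\in\ell_1$. If only finitely many times are active, the state converges and the output is finitely supported.

Otherwise, take consecutive active times $t<t'$ so late that $\sum_{s\ge t}|\eta_s|<1/8$. The state is within $1/8$ of $o_{\pi(t)}$ at time $t$, and within $1/8$ of $o_{\pi(t')}$ at time $t'$. Hence

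$$|o_{\pi(t')}-\Gamma_t(\nu_t)|<3/8,$$

which forces $\pi(t')\in\{\pi(t),t\}$. The second alternative passes from a node to one of its children in $T$, so it occurs only finitely often.

All late active times therefore have the same parent index $j$ and satisfy $|\Gamma_t(\nu_t)-o_j|<3/8$. A value $\nu_t\ge1/2$ would give a distance of at least $1/\sqrt2$, so the output eventually vanishes. Between active times only the noise moves the state, which thus eventually stays within $1/4$ of $o_j$. The system is noise-tolerant.

*(2) An infinite branch gives instability.* Let $1=k_1<k_2<\cdots$ index a branch of $T$. Take $\boldsymbol\eta=\mathbf 0$, set $w_t=2^{-t}$ at the times $k_2,k_3,\dots$, and set $w_t=0$ elsewhere. The state visits $o_{k_1},o_{k_2},\dots$, and $u_{k_i}=1$ for all $i\ge2$.

Each output value depends on the membership in $T$ of only finitely many nodes. Proposition 3 therefore applies, and together with step 1 it proves point 3. ∎
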